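# *B*-vex *n*-Set Objectives That Admit Every Linear Constraint Are Fractional

Claude

*Autonomous unpublished manuscript*

Let $Q$ be a differentiable $n$-set function. Suppose that every single linear constraint can be rewritten, keeping a Slater point, so that it is $B$-vex together with $Q$, where $B$ may depend on the constraint. We prove that $GQ$ is then convex for some nonzero affine $G\ge 0$, which can vanish only at unconstrained minimizers of $Q$. Further, a class of differentiable $n$-set functions that obeys Wolfe's weak duality, and expresses every linear constraint with a Slater point, consists of convex functions divided by one positive affine function. Both results hold for point functions on open convex sets of dimension at least three, the first with five constraints in place of one. Both fail in the plane.

## 1. INTRODUCTION

Morris [16] introduced a calculus and a Lagrangian theory for programs whose variable is a measurable set. Corley [9] carried them over to $n$-set functions, and Zalmai [22] weakened the convexity assumptions. For fractional programs, Bector [2] observed that Wolfe's dual [20] becomes available when the constraints are divided by the denominator of the objective. Chandra *et al.* [7] applied this device to several objectives, and Bector *et al.* [3] to $n$-set functions. Bector and Singh [5] then isolated the property on which the proofs depend: the objective and the rewritten constraints are $B$-vex [4] with the same kernel $B$. Fractional programming appears in their theory as a special case.

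In the present paper we ask how much more the general theory contains. A single function is easily $B$-vex, since for point functions this is essentially pseudoconvexity (see Nishioka [18]). The real question is which objectives can share a kernel with their constraints. We test this on linear constraints, which may be rewritten in any differentiable form that keeps a Slater point. The objective is kept fixed. We prove the following.

(i) If an $n$-set objective $Q$ admits each single linear constraint in this sense, then $Q=F/G$ with $F$ convex and $G\ge0$ affine. The formula holds on the dense open set where $G>0$, which contains every point that does not minimize $Q$ (Theorem 4.2). No regularity of $B$ and no continuity of derivatives is assumed.

(ii) Among classes of differentiable $n$-set functions that express every linear constraint, the maximal ones obeying Wolfe's weak duality are exactly $\{F/G: F\text{ convex}\}$, with $G$ a fixed positive affine function (Theorem 4.3). This assumes no particular kind of generalized convexity.

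(iii) Both results hold, with $G>0$, on open convex subsets of $R^N$ for $N\ge3$, provided that five constraints at a time are used in (i) (Theorems 5.1 and 5.2). Both are false for $N=2$ (Example 6.2).

The closest earlier result known to us is the elementary characterization of convexity in Nesterov [17, Section 2.1.1]. It says that a convex cone of functions whose stationary points are minimizers consists of convex functions if it contains all linear *functions*. We require only the linear *inequalities*, so the denominator has to be constructed. Martínez-Legaz [15] related such cones to invexity with a common kernel in the sense of Hanson [12], and Theorem 5.2 therefore covers invex classes. Debreu and Koopmans [10] derived convexity from the quasiconvexity of sums in separate variables. Quotients arise from other axioms in the work of Bolker [6] on orderings of sets, and of Artstein-Avidan *et al.* [1] on order isomorphisms of convex functions.

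The main difficulty for $n$-set functions is that their domain contains no line segments. We replace segments by finite lists of sets, which we deform using the theorems of Lyapunov and Ekeland.

## 2. NOTATION, DEFINITIONS, AND PRELIMINARIES

Let $(X,A,\mu)$ be a finite atomless measure space with $\mu(X)>0$. We regard $S\in A^n$ as a measurable subset of $Z=X\times\{1,\dots,n\}$, write $\mu$ also for the measure on $Z$, and identify sets that differ by a null set. Then $d(R,S)=\mu(R\Delta S)$ is a complete metric on $A^n$, equivalent to the one in [5, 9]. We write $I_S$ for the indicator of $S$, $L_1$ for $L_1(Z,\mu)$, and $\langle\varphi,f\rangle$ for $\int_Z\varphi f\,d\mu$. Subscripts on sets will number different $n$-sets, not components.

DEFINITION 2.1. A function $F:A^n\to R$ is *differentiable* if for each $S$ there are $DF_S\in L_1$ and $w\in L_1$, $w\ge1$, such that

$$F(R)=F(S)+\langle DF_S,I_R-I_S\rangle+o(\langle w,I_{R\Delta S}\rangle)\quad\text{as } d(R,S)\to0. \tag{2.1}$$

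The usual definition [5, 9, 16] is the case $w=1$, so every function differentiable in that sense is covered. We allow a weight so that the product, quotient, and chain rules hold even when derivatives are unbounded. Differentiable functions are continuous.

DEFINITION 2.2. Let $B:A^n\times A^n\to(0,\infty)$. A differentiable function $F$ is *$B$-vex* if

$$B(R,S)[F(R)-F(S)]\ge\langle DF_S,I_R-I_S\rangle\quad\text{for all }R,S.$$

It is *convex* if this holds with $B=1$. It is *quasiconvex* if $F(R)\le F(S)$ implies $\langle DF_S,I_R-I_S\rangle\le0$. A point $S$ is *stationary* for $F$ if $\langle DF_S,I_R-I_S\rangle\ge0$ for all $R$.

For fixed $B$, nonnegative combinations of $B$-vex functions are $B$-vex. A $B$-vex function is quasiconvex, and its stationary points are minimizers.

DEFINITION 2.3. A function $\ell(S)=a+\langle\varphi,I_S\rangle$ with $\varphi\in L_1$ is *affine*. We also write $\ell(f)=a+\langle\varphi,f\rangle$. A *linear constraint* is an inequality $\ell\le0$ in which $\ell$ is affine and takes both positive and negative values. A *representation* of it is a differentiable function $H$ such that $\{H\le0\}=\{\ell\le0\}$ and $H<0$ at some point.

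We shall consider the program

$$\text{(P)}\qquad\text{minimize } Q(S)\quad\text{subject to } H_j(S)\le b_j,\quad j=1,\dots,m,$$

and its Wolfe dual

$$\text{(D)}\qquad\text{maximize } Q(T)+\sum_j y_j[H_j(T)-b_j]$$

subject to $y\ge0$ and $T$ being stationary for $Q+\sum_jy_jH_j$.

DEFINITION 2.4. A family $\mathcal C$ of differentiable functions is a *Wolfe class* if no feasible value of (D) exceeds a feasible value of (P), for all $m\ge0$, all $Q,H_j\in\mathcal C$, and all real $b_j$.

Equivalently, every stationary point of every nonnegative combination of members of $\mathcal C$ is a minimizer. This condition is clearly sufficient, and its necessity follows by taking $b_j=H_j(S)$.

The next lemma is Bector's device [2, 5], of which our main results are converses.

LEMMA 2.1. *Let $G$ be affine and $Q$ differentiable. Then $GQ$ is convex if and only if*

$$G(S)\langle DQ_S,I_R-I_S\rangle\le G(R)[Q(R)-Q(S)] \tag{2.2}$$

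*for all $R,S$. If $G>0$, the class $\mathcal C_G=\{F/G:F\text{ convex}\}$ consists of $B$-vex functions with $B(R,S)=G(R)/G(S)$. It is a Wolfe class and contains the representation $\ell/G$ of each linear constraint.*

*Proof.* For $F=GQ$, the product rule shows that $F(R)-F(S)-\langle DF_S,I_R-I_S\rangle$ is the right side of (2.2) minus the left side. The other assertions follow. ∎

We shall use three classical results.

THEOREM 2.1 (Lyapunov [13]). *Let $\lambda_1,\dots,\lambda_k>0$ have sum $1$, and let $0<t<1$. Given finitely many $\psi\in L_1$, there are disjoint sets $E_1,\dots,E_k\subset Z$ with $\int_{E_j}\psi\,d\mu=t\lambda_j\int_Z\psi\,d\mu$ for all these $\psi$ and all $j$.*

THEOREM 2.2 (Ekeland [11]). *Let $P$ be continuous and bounded below on a complete metric space $(K,\rho)$. Given $x_0\in K$ and $\varepsilon>0$, there is $x\in K$ with $P(x)\le P(x_0)$ and $P(x')\ge P(x)-\varepsilon\rho(x,x')$ for all $x'\in K$.*

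THEOREM 2.3 (Yosida and Hewitt [21]). *A bounded finitely additive set function that vanishes on null sets has the form $\langle\varphi,I_S\rangle+\pi(S)$, where $\varphi\in L_1$ and $\pi$ has the following property. There are decreasing sets $C_k$ with $\mu(C_k)\to0$ such that $\pi$ vanishes on all measurable subsets of each $Z\setminus C_k$.*

Theorem 2.1 provides variations of the kind used by Morris [16]. Let $V,W_1,\dots,W_k\in A^n$ and $f=\sum_j\lambda_jI_{W_j}$. Let $V^t$ agree with $W_j$ on $E_j$ for each $j$, and with $V$ elsewhere. If the functions $|\psi|$ and $\psi(I_{W_j}-I_V)$ are among those in Theorem 2.1, then

$$\langle\psi,I_{V^t}-I_V\rangle=t\langle\psi,f-I_V\rangle,\qquad\langle|\psi|,I_{V^t\Delta V}\rangle\le t\|\psi\|_1. \tag{2.3}$$

Using $\psi=1$, $\psi=w$, and $\psi=DF_V$, we obtain

$$F(V^t)=F(V)+t\langle DF_V,f-I_V\rangle+o(t). \tag{2.4}$$

We call this *moving $V$ toward* $(W_1,\dots,W_k)$, or toward $f$. Weights are equal unless otherwise specified. Finitely many sets can be moved with the same $E_j$, each toward its own list. We always choose the $E_j$ so that (2.3) and (2.4) hold for the finitely many functions in use. In particular, (2.4) shows that derivatives are unique and that minimizers are stationary.

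## 3. THE DENOMINATOR ON ONE HYPERPLANE

In this section we fix a linear constraint $\ell=a+\langle\varphi,\cdot\rangle\le0$ and put $\Pi=\{S\in A^n:\ell(S)=0\}$.

DEFINITION 3.1. Let $\mathcal Q$ be a family of differentiable functions. A representation $H$ is *admissible* for $\mathcal Q$ if

H-1. every stationary point of $H$ minimizes $H$, and

H-2. $H$ and $Q+yH$ are quasiconvex for all $Q\in\mathcal Q$ and $y\ge0$.

If $Q$ and a representation $H$ are $B$-vex with the same $B$, then $H$ is admissible for $\{Q\}$.

LEMMA 3.1. *Let $H$ be a representation satisfying* H-1. *There is a function $g:\Pi\to(0,\infty)$ such that $H(S)=0$ and $DH_S=\varphi/g(S)$ for all $S\in\Pi$.*

*Proof.* Move $S\in\Pi$ toward a convex combination $f$ of indicators. Then $\ell(S^t)=t\ell(f)$. Taking $\ell(f)>0$ shows that $S$ is a limit of points where $\ell>0$, and hence $H>0$. Thus $H(S)=0$.

By (2.4), the affine function $\ell_S(f)=\langle DH_S,f-I_S\rangle$ is nonnegative where $\ell(f)>0$ and nonpositive where $\ell(f)\le0$. If $\ell(R)>0>\ell(R')$, then $\ell_S$ vanishes at the zero of $\ell$ on the segment $[I_R,I_{R'}]$. Hence $\ell_S(R)/\ell(R)=\ell_S(R')/\ell(R')$.

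It follows that $\ell_S=h\ell$ for a constant $h\ge0$, first off $\Pi$ and then everywhere by continuity. Thus $DH_S=h\varphi$. Since $H$ takes a negative value, H-1 excludes $h=0$. ∎

*Remark* 3.1. Nothing is gained by describing $\{\ell\le0\}$ with finitely many $B$-vex inequalities $H_j\le0$ that have a Slater point. The closed sets $\Pi\cap\{H_j=0\}$ cover $\Pi$, so one of them has an interior point $S$ relative to $\Pi$. The same argument gives $D(H_j)_S=h\varphi$ with $h>0$. Then $B(R,S)H_j(R)\ge h\ell(R)$ for all $R$, so this $H_j$ alone is a representation.

The *average* of a list $(S_1,\dots,S_k)$ is $k^{-1}\sum_jI_{S_j}$. For $\mathcal U\subset A^n$, let $\operatorname{av}\mathcal U$ be the set of averages of finite lists in $\mathcal U$. Repetitions are allowed, so $\operatorname{av}\mathcal U$ is closed under rational convex combinations.

LEMMA 3.2. *Let $F_1,F_2$ be quasiconvex, let $\psi\in L_1$, and let*

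$$f\in\operatorname{av}\{F_1<c_1\}\cap\operatorname{av}\{F_2<c_2\}.$$

*Then there is $V\in A^n$ with $F_1(V)<c_1$, $F_2(V)<c_2$, and $\langle\psi,I_V\rangle=\langle\psi,f\rangle$.*

*Proof.* We may give the two lists for $f$ a common length $k$. Consider all $\sigma=(S_1,\dots,S_k;T_1,\dots,T_k)$ whose two halves have the same average $f_\sigma$, with $\langle\psi,f_\sigma\rangle=\langle\psi,f\rangle$. Put

$$\Psi(\sigma)=\max_j\max\{F_1(S_j)-c_1,\ F_2(T_j)-c_2\},\qquad m(\sigma)=\mu\{0<f_\sigma<1\}.$$

Outside $\{0<f_\sigma<1\}$, all $2k$ sets agree.

For some $\varepsilon>0$, the set $K$ of those $\sigma$ with $\Psi(\sigma)+\varepsilon m(\sigma)\le-\varepsilon$ is nonempty. It is complete in the maximum metric $\rho$ of $(A^n)^{2k}$. Theorem 2.2 gives $\sigma\in K$ with

$$m(\sigma')\ge m(\sigma)-\tfrac12\rho(\sigma,\sigma')\quad\text{for all }\sigma'\in K. \tag{3.1}$$

Suppose that $m(\sigma)>0$. Move all $2k$ sets toward $(S_1,\dots,S_k)$ with the same $E_j$, including the indicator of $\{0<f_\sigma<1\}$ among the functions in Theorem 2.1. On $E_j$ all the new sets agree with $S_j$. Hence the two halves of $\sigma^t$ still have the same average, and (2.3) shows that its pairing with $\psi$ is unchanged. Moreover,

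$$m(\sigma^t)=(1-t)m(\sigma),\qquad\rho(\sigma,\sigma^t)\le t\,m(\sigma). \tag{3.2}$$

If $S_i$ attains the maximum in $\Psi(\sigma)$, then $F_1(S_j)\le F_1(S_i)$ for every $j$. Quasiconvexity gives $\langle D(F_1)_{S_i},f_\sigma-I_{S_i}\rangle\le0$. The same reasoning applies to $T_i$ and $F_2$, because $f_\sigma$ is also the average of the $T_j$. By (2.4),

$$\Psi(\sigma^t)\le\Psi(\sigma)+o(t).$$

Thus $\sigma^t\in K$ for small $t$, and (3.2) contradicts (3.1). Therefore $m(\sigma)=0$, and all $2k$ sets equal one set $V$, which has the required properties. ∎

For the rest of this section, let $H$ be admissible for $\{Q\}$ and let $g$ be as in Lemma 3.1. For $f\in\operatorname{av}\Pi$, define

$$q(f)=\inf\Big\{\max_jQ(T_j):(T_j)\text{ is a list in }\Pi\text{ with average }f\Big\}.$$

A *weight* of $f$ is any number $\gamma=k^{-1}\sum_jg(S_j)$, where $(S_1,\dots,S_k)$ is a list in $\Pi$ with average $f$. Our aim is to show that the weight does not depend on the list.

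LEMMA 3.3. *If $S\in\Pi$, $f\in\operatorname{av}\Pi$, and $\gamma$ is any weight of $f$, then $q(f)$ is finite and*

$$g(S)\langle DQ_S,f-I_S\rangle\le\gamma\,[q(f)-Q(S)]. \tag{3.3}$$

*In particular,*

$$g(S)\langle DQ_S,I_R-I_S\rangle\le g(R)[Q(R)-Q(S)]\quad\text{for } R,S\in\Pi. \tag{3.4}$$

*Proof.* Let $(S_j)$ be a list giving the weight $\gamma$. Fix $c>q(f)$ and a list $(T_i)$ in $\{Q<c\}$ with average $f$. Put $\alpha=Q(S)-c$ and take a nonzero $\beta<\alpha$.

Choose $W$ so that $\ell(W)$ has the sign of $\beta$. For small $t>0$, move each $S_j$ toward $W$ with parameter $t\beta g(S_j)/\ell(W)$, and call the result $S_j(t)$. By Lemma 3.1,

$$\ell(S_j(t))=t\beta g(S_j),\qquad H(S_j(t))=t\beta+o(t).$$

The average $f_t$ of these sets therefore satisfies $\ell(f_t)=t\beta\gamma$, and it lies in $\operatorname{av}\{H<t\alpha\}$ for small $t$.

We have $f_t=f$ outside $C_t=\bigcup_j(S_j(t)\Delta S_j)$, and $\mu(C_t)\to0$. The sets $(T_i\setminus C_t)\cup(S_j(t)\cap C_t)$, indexed by all pairs $(i,j)$, have average $f_t$. Continuity of $Q$ thus gives $f_t\in\operatorname{av}\{Q<c\}$ for small $t$.

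Put $L=Q+H/t$. Apply Lemma 3.2 to $Q$ and $H$, with $\psi=DL_S$. The resulting set $V$ satisfies $L(V)<c+\alpha=L(S)$. Since $L$ is quasiconvex,

$$0\ge\langle DL_S,I_V-I_S\rangle=\langle DL_S,f_t-I_S\rangle=\langle DQ_S,f_t-I_S\rangle+\frac{\beta\gamma}{g(S)}.$$

Let $t\to0$, then $\beta\uparrow\alpha$, and finally $c\downarrow q(f)$. This proves finiteness and (3.3). A list with average $I_R$ consists of copies of $R$, so (3.4) follows. ∎

LEMMA 3.4. *Let $f_1,f_2\in\operatorname{av}\Pi$ have weights $\gamma_1,\gamma_2$, and let $f=(f_1+f_2)/2$. Then*

$$\gamma_1[q(f_1)-q(f)]+\gamma_2[q(f_2)-q(f)]\ge0. \tag{3.5}$$

*Proof.* Suppose that the left side equals $-2\delta<0$. Adding (3.3) for $f_1$ and $f_2$ gives

$$g(S)\langle DQ_S,f-I_S\rangle\le-\delta\quad\text{whenever }S\in\Pi\text{ and }Q(S)\ge q(f). \tag{3.6}$$

Fix a list $\tau_0$ in $\Pi$ with average $f$, and let $k$ be its length. Let $K$ be the complete space, under the maximum metric, of all lists $\tau=(T_1,\dots,T_k)$ in $\Pi$ with average $f$. Put $M(\tau)=\max_iQ(T_i)$, so that $M\ge q(f)$ on $K$.

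Given $\tau\in K$, move each $T_i$ toward $(T_{i+1},\dots,T_{i+k})$, with indices modulo $k$ and with the same $E_j$. This permutes the sets on each $E_j$, so it preserves their average. By (2.3) they remain in $\Pi$. Thus $\tau^t\in K$, its distance from $\tau$ is at most $t\mu(Z)$, and

$$M(\tau^t)=M(\tau)+t\max_{i:\,Q(T_i)=M(\tau)}\langle DQ_{T_i},f-I_{T_i}\rangle+o(t). \tag{3.7}$$

By (3.6) and (3.7), there is $\tau_1\in K$ with $\eta=M(\tau_0)-M(\tau_1)>0$. Choose $S_0$ in $\tau_0$ with $Q(S_0)=M(\tau_0)$. For $R\in\Pi$ with $Q(R)\le M(\tau_1)$, inequality (3.4) gives

$$g(R)\le C:=g(S_0)\|DQ_{S_0}\|_1/\eta.$$

Hence every $\tau\in K$ with $M(\tau)\le M(\tau_1)$ satisfies

$$M(\tau^t)\le M(\tau)-t\delta/C+o(t).$$

This contradicts Theorem 2.2, applied to $M$ with initial point $\tau_1$ and $\varepsilon<\delta/(C\mu(Z))$. ∎

THEOREM 3.1 (Uniqueness of Weights). *Let $H$ be admissible for $\{Q\}$. If $Q$ is not constant on $\Pi$, then every element of $\operatorname{av}\Pi$ has exactly one weight.*

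*Proof.* Suppose that $e\in\operatorname{av}\Pi$ has weights $\gamma_-<\gamma_+$. Fix $R\in\Pi$. For rational $s\in[0,1]$, put $f_s=(1-s)I_R+se$ and $u(s)=q(f_s)$. We claim that

$$u(s)=Q(R)\quad(0<s<1),\qquad q(e)\ge Q(R). \tag{3.8}$$

Both numbers $\gamma_\pm(s)=(1-s)g(R)+s\gamma_\pm$ are weights of $f_s$. The function $u$ is bounded above, as one sees by using $R$ and one fixed list for $e$. By (3.3) with $S=R$, there is a constant $C$ such that

$$u(s)\ge Q(R)-Cs. \tag{3.9}$$

Thus $u$ is bounded.

Fix rationals $0<a<b<1$. There is $\kappa>1$ such that $\gamma_+(s)\ge\kappa\gamma_-(s')$ for all sufficiently close $s,s'\in[a/2,1]$. Take a small $h>0$ of which $a/2$, $b$, and $1$ are integer multiples. On the grid of step $h$ in $[a/2,1]$, put $\Delta(s)=u(s+h)-u(s)$. Lemma 3.4 gives

$$\gamma_\pm(s+h)\,\Delta(s)\ge\gamma_\pm(s-h)\,\Delta(s-h),$$

where the two signs may be chosen independently. Consequently,

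$$\Delta(s-h)>0\ \Longrightarrow\ \Delta(s)\ge\kappa\Delta(s-h),$$

$$\Delta(s)<0\ \Longrightarrow\ \Delta(s-h)\le\kappa\Delta(s).$$

So a positive increment grows geometrically to the right, and a negative increment grows geometrically in absolute value to the left. Since $u$ is bounded, every increment within $[a,b]$ is $O(\kappa^{-\theta/h})$, where $\theta=\min\{a/2,1-b\}$. Summing them gives

$$|u(b)-u(a)|=O(h^{-1}\kappa^{-\theta/h}),$$

which tends to zero with $h$.

Thus $u$ has a constant value $u_0$ on the rationals in $(0,1)$. By (3.9), $u_0\ge Q(R)$. Lemma 3.4 at $s=0,\frac13,\frac23$ gives $Q(R)\ge u_0$, and at $s=\frac13,\frac23,1$ it gives $q(e)\ge u_0$. This proves (3.8).

Now let $R,R'\in\Pi$. The average $e'=(I_R+e)/2$ also has two different weights, and $q(e')=Q(R)$ by (3.8). Applying (3.8) to $e'$ and $R'$ gives $Q(R)\ge Q(R')$. Since $R$ and $R'$ were arbitrary, $Q$ is constant on $\Pi$, contrary to hypothesis. ∎

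## 4. FRACTIONAL REPRESENTATION THEOREMS

We now pass from the denominators on individual hyperplanes to one denominator on $A^n$.

THEOREM 4.1 (Existence of a Denominator). *Let $\mathcal Q$ be a family of differentiable $n$-set functions. Suppose that every linear constraint has a representation admissible for $\mathcal Q$. Then there is an affine function $G\ge0$ such that*

(i) *$GQ$ is convex for every $Q\in\mathcal Q$,*

(ii) *the open set $\{G>0\}$ is dense in $A^n$, and*

(iii) *each zero of $G$ minimizes every $Q\in\mathcal Q$ over $A^n$.*

*Proof. Step* 1: *a finitely additive denominator.* Let $\mathcal F$ be a finite algebra of measurable subsets of $Z$. Choose $E$ containing half the measure of each atom of $\mathcal F$, and put

$$\ell(S)=\mu(S\cap E)-\mu(S\setminus E). \tag{4.1}$$

This defines a linear constraint with $\mathcal F\subset\Pi$.

If some $Q\in\mathcal Q$ is nonconstant on $\Pi$, let $G_{\mathcal F}$ be the restriction of $g$ to $\mathcal F$. Otherwise let $G_{\mathcal F}=1$. By (3.4) in the first case and quasiconvexity in the second, $G_{\mathcal F}$ satisfies (2.2) on $\mathcal F$ for all $Q\in\mathcal Q$. The lists $(R,S)$ and $(R\cup S,R\cap S)$ have the same average. Using Theorem 3.1 in the first case, we obtain

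$$G_{\mathcal F}(R)+G_{\mathcal F}(S)=G_{\mathcal F}(R\cup S)+G_{\mathcal F}(R\cap S). \tag{4.2}$$

Normalize so that $G_{\mathcal F}(\emptyset)+G_{\mathcal F}(Z)=1$. Then (4.2), with $R=Z\setminus S$, shows that $0<G_{\mathcal F}<1$.

Any finitely many sets lie in some $\mathcal F$. By compactness of the product $[0,1]^{A^n}$, there is $\tilde G:A^n\to[0,1]$ with $\tilde G(\emptyset)+\tilde G(Z)=1$ that satisfies (4.2) and (2.2) for all $R,S$ and all $Q\in\mathcal Q$.

*Step* 2: *removal of the singular part.* Apply Theorem 2.3 to $\tilde G-\tilde G(\emptyset)$. If $\tilde G(\emptyset)>0$, put $\mathcal A_k=\{S:S\cap C_k=\emptyset\}$. Otherwise $\tilde G(Z)=1$, and we put $\mathcal A_k=\{S:S\supset C_k\}$.

In either case the $\mathcal A_k$ are closed and increasing, their union is dense, and $\pi$ is constant on this union. On it, therefore, $\tilde G$ agrees with an affine function $G$. This function is not identically zero, and it is nonnegative by continuity.

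Fix $Q\in\mathcal Q$ and put $F=GQ$. The identity in the proof of Lemma 2.1 gives

$$F(U)\ge F(V)+\langle DF_V,I_U-I_V\rangle\quad\text{for }U,V\in\mathcal A_k. \tag{4.3}$$

*Step* 3: *convexity everywhere.* Since $DF$ need not be continuous, we cannot simply pass to the limit in (4.3). Fix $R,S\in A^n$ and $\varepsilon>0$. Let $w$ be the weight in (2.1) for $F$ at $S$. Then $\rho(U,V)=\langle w,I_{U\Delta V}\rangle$ is a complete metric with the same topology as $d$. Put

$$P(V)=F(V)-F(S)-\langle DF_S,I_V-I_S\rangle+2\varepsilon\rho(V,S).$$

There is $r>0$ such that $P(V)\ge\varepsilon\rho(V,S)$ on the ball $\rho(V,S)\le r$.

Choose $R_k,S_k\in\mathcal A_k$ converging to $R,S$. For large $k$, the set $S_k$ lies in the ball and $P(S_k)<\varepsilon r$. Apply Theorem 2.2 on the intersection of the ball with $\mathcal A_k$, starting from $S_k$. The resulting point $V$ has $P(V)<\varepsilon r$, so $\rho(V,S)<r$. A small move of $V$ toward $R_k$ stays in this intersection. Ekeland's inequality, with (2.3) and (2.4), then gives

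$$\langle DF_V-DF_S,I_{R_k}-I_V\rangle\ge-3\varepsilon\|w\|_1.$$

By the choice of $r$, we also have $F(V)\ge F(S)+\langle DF_S,I_V-I_S\rangle-\varepsilon\|w\|_1$. Substituting both estimates in (4.3), with $U=R_k$, we obtain

$$F(R_k)\ge F(S)+\langle DF_S,I_{R_k}-I_S\rangle-4\varepsilon\|w\|_1.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves (i).

*Step* 4: *the zeros of $G$.* Moving any set toward a point where $G>0$ proves (ii). If $G(S)=0$, then (2.2) gives $Q(R)\ge Q(S)$ whenever $G(R)>0$. Density and continuity now give (iii). ∎

THEOREM 4.2 (Converse of Bector's Device). *Let $Q$ be a differentiable $n$-set function. Suppose that for each linear constraint there are a representation $H$ and a kernel $B$, both depending on the constraint, such that $Q$ and $H$ are $B$-vex. Then there are a convex function $F$ and an affine function $G\ge0$ such that*

$$Q=F/G\quad\text{on the dense open set }\{G>0\}.$$

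*This set contains every point that does not minimize $Q$ over $A^n$. Conversely, every ratio of a convex function to a positive affine function satisfies the hypothesis.*

*Proof.* Apply Theorem 4.1 with $\mathcal Q=\{Q\}$. The converse is Lemma 2.1. ∎

*Remark* 4.1. Only the constraints (4.1) were used. Also, the multiobjective program (VP) of [5] gives each objective $Q_i$ its own kernel $B_i$ and its own constraint functions $Q_{ij}$. Theorem 4.2 applies to each $i$ separately. Thus objectives that can be placed in (VP) with a representation of every linear constraint have the form $F_i/G_i$, with $G_i$ affine and with the same proviso about zeros.

We next drop the assumption of $B$-vexity.

LEMMA 4.1. *Let $\mathcal C$ be a Wolfe class containing a representation of every linear constraint. Then every nonnegative combination $F$ of members of $\mathcal C$ is quasiconvex.*

*Proof.* Suppose that $F(R)\le F(S)$ and $\langle DF_S,\sigma\rangle=a>0$, where $\sigma=I_R-I_S$. Since $\mu$ is atomless, there is $\psi\ge0$, supported in $R\Delta S$ and with integral $a$, such that

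$$\psi/(1+|DF_R|+|DF_S|)\quad\text{is not essentially bounded.} \tag{4.4}$$

Put $\varphi=\sigma\psi-DF_S$ and $\ell(V)=\langle\varphi,I_V-I_S\rangle$. Then $\ell(R)=\ell(S)=0$. On $R\Delta S$, the function $\sigma\varphi$ has integral zero and is not almost everywhere zero. Hence $\ell$ takes both signs.

Let $H\in\mathcal C$ represent $\ell\le0$, take $g$ from Lemma 3.1, and put $L=F+g(S)H$. Then $DL_S=\sigma\psi$, so

$$\langle DL_S,I_V-I_S\rangle=\langle\psi,I_{V\Delta S}\rangle\ge0\quad\text{for all }V.$$

Thus $S$ is stationary and minimizes $L$. Since $L(R)=F(R)\le L(S)$, the point $R$ also minimizes $L$ and is therefore stationary. It follows that $\sigma\,DL_R\le0$ almost everywhere on $R\Delta S$. But $DL_R=DF_R+g(S)\varphi/g(R)$, so

$$\psi\le|DF_S|+\frac{g(R)}{g(S)}|DF_R|.$$

This contradicts (4.4). ∎

THEOREM 4.3 (Classification of Wolfe Classes). *Let $\mathcal C$ be a family of differentiable $n$-set functions containing a representation of every linear constraint. Then $\mathcal C$ is a Wolfe class if and only if $\mathcal C\subset\mathcal C_G$ for some positive affine $G$. The function $G$ is unique up to a positive factor. Hence the $\mathcal C_G$ are exactly the maximal Wolfe classes that represent every linear constraint.*

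*Proof.* Sufficiency is Lemma 2.1. If $\mathcal C$ is a Wolfe class, Lemma 4.1 allows us to apply Theorem 4.1 with $\mathcal Q=\mathcal C$. Every $S$ lies on the hyperplane of some constraint (4.1). A representation $H\in\mathcal C$ of that constraint has $H(S)=0>\inf H$. Thus $G(S)>0$ by Theorem 4.1(iii).

For uniqueness, suppose that $\mathcal C\subset\mathcal C_G$. Given $R,S$, choose a linear constraint with $\ell(R)=\ell(S)=0$ and a representation $H\in\mathcal C$. Put $c=G(S)/g(S)$. Convexity of $GH$ at $S$ gives $GH-c\ell\ge0$. This function vanishes at $R$, so $R$ is stationary for it. Its derivative at $R$ is $[G(R)/g(R)-c]\varphi$. Since $\ell$ takes both signs, the coefficient is zero. Therefore $G(R)/G(S)=g(R)/g(S)$, and the right side does not depend on $G$. The assertion about maximal classes follows. ∎

## 5. POINT FUNCTIONS

Let $\Omega\subset R^N$ be nonempty, open, and convex. Definitions 2.2–2.4 and 3.1, and Lemma 2.1, apply to differentiable functions on $\Omega$, with $\nabla F(y)\cdot(x-y)$ in place of $\langle DF_S,I_R-I_S\rangle$. Stationary points are now zeros of the gradient, and quasiconvexity is equivalent to convexity of the sublevel sets [14].

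Let $H$ be a representation satisfying H-1. By continuity it vanishes on $\Pi=\{x\in\Omega:\ell(x)=0\}$. Its gradient there is a nonnegative multiple of $\nabla\ell$, and it is nonzero by H-1. So again $\nabla H(x)=\nabla\ell/g(x)$ on $\Pi$, with $g>0$.

LEMMA 5.1. *Let $N\ge3$. Suppose that any five linear constraints with a common strictly feasible point have representations $H_1,\dots,H_5$, admissible for $\mathcal Q$, such that all sums $H_i+H_j$ are quasiconvex. Then there is an affine $G>0$ on $\Omega$ such that $GQ$ is convex for every $Q\in\mathcal Q$.*

*Proof. Step* 1: *one hyperplane.* Let $H$ be admissible, and choose $v$ with $\nabla\ell\cdot v=1$. For $x\in\Pi$ and real $\beta$, put $x^t=x+t\beta g(x)v$. Then $H(x^t)=t\beta+o(t)$ as $t\downarrow0$.

Let $x,y\in\Pi$, $Q\in\mathcal Q$, and $\beta<Q(y)-Q(x)$. For small $t$, the quasiconvex function $Q+H/t$ is smaller at $x^t$ than at $y$. Hence

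$$\nabla Q(y)\cdot(x^t-y)+\beta g(x)/g(y)\le0.$$

Letting $t\to0$ and $\beta\uparrow Q(y)-Q(x)$ shows that $g$ satisfies (2.2) on $\Pi$.

Next let $z=\lambda x+(1-\lambda)y$ and $\gamma=\lambda g(x)+(1-\lambda)g(y)$, where $0<\lambda<1$. Quasiconvexity of $H$ gives

$$t\beta\gamma/g(z)+o(t)=H(\lambda x^t+(1-\lambda)y^t)\le t\beta+o(t).$$

Taking $\beta=\pm1$ gives $g(z)=\gamma$. Thus $g$ is affine on $\Pi$, and $gQ$ is convex there.

*Step* 2: *two hyperplanes.* Suppose that $\nabla\ell_i$ and $\nabla\ell_j$ are independent, and let $x,y\in\Pi_i\cap\Pi_j$. Given $\delta>0$, choose $v$ with

$$\nabla\ell_i\cdot v=g_i(x),\qquad\nabla\ell_j\cdot v=-(1+\delta)g_j(x).$$

For small $t>0$, the function $H_i+H_j$ is negative at $x+tv$, and it vanishes at $y$. Its quasiconvexity gives $g_i(x)/g_i(y)\le(1+\delta)g_j(x)/g_j(y)$. Letting $\delta\to0$ and exchanging $i$ and $j$, we see that $g_i$ and $g_j$ are proportional on $\Pi_i\cap\Pi_j$.

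*Step* 3: *five hyperplanes.* We may assume that $0\in\Omega$. Let $a_1,\dots,a_5$ be vectors any three of which are independent. After changes of sign, the constraints $a_j\cdot x\le0$ have a common strictly feasible point.

Write $g_j/g_j(0)=1+p_j$, with $p_j$ linear on $a_j^\perp$. By Step 2, the $p_j$ agree on pairwise intersections. There is therefore a linear function $p$ on $R^N$ extending $p_1$ and $p_2$. For $j\ge3$, the space $a_j^\perp$ is spanned by its intersections with $a_1^\perp$ and $a_2^\perp$. Hence $p$ extends $p_j$ also. On each of the five sections $\Pi_j$, the function $1+p$ is positive and $(1+p)Q$ is convex.

*Step* 4: *all segments.* Choose a sequence $(x_i,y_i)$, dense in $\Omega\times\Omega$, whose coordinates are algebraically independent over the rationals. Let $P_i$ be the set of $p\in R^N$ such that, on $[x_i,y_i]$, the function $1+p\cdot x$ is nonnegative and $(1+p\cdot x)Q(x)$ is convex for every $Q\in\mathcal Q$. Each $P_i$ is closed and convex.

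Since $5\lfloor(N-1)/2\rfloor\ge N+1$, any $N+1$ of these segments can be divided into five groups, each with at most $N-1$ endpoints. Complete each group of endpoints to $N-1$ vectors, preserving algebraic independence, and let $a_j$ be the vector of signed maximal minors of the $j$th group. Then $a_j^\perp$ contains the segments of that group. Any three $a_j$ are independent, because one of their $3\times3$ minors is a nonzero integer polynomial in the coordinates. By Step 3, any $N+1$ of the $P_i$ have a common point.

By Helly's theorem [19], every finite collection of the $P_i$ has a common point. Some finite intersection is bounded, since finitely many endpoints have $0$ in the interior of their convex hull. Hence there is $p\in\bigcap_iP_i$.

By density and continuity, $G(x)=1+p\cdot x$ is nonnegative on $\Omega$ and every $GQ$ is convex. Since $\Omega$ is open and $G(0)=1$, we have $G>0$ on $\Omega$. ∎

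THEOREM 5.1 (Five Constraints). *Let $N\ge3$ and let $Q$ be differentiable on $\Omega$. The following are equivalent.*

(i) *Any five linear constraints with a common strictly feasible point have representations that are $B$-vex together with $Q$, for one kernel $B$ depending on those constraints.*

(ii) *$Q=F/G$ with $F$ convex and $G$ affine and positive on $\Omega$.*

*Proof.* Apply Lemmas 5.1 and 2.1. ∎

THEOREM 5.2. *For $N\ge3$, Theorem* 4.3 *holds for differentiable functions on $\Omega$.*

*Proof.* Let $\mathcal C$ be a Wolfe class representing every linear constraint, and let $F$ be a nonnegative combination of its members. Suppose that $\nabla F(y)\cdot(x-y)>0$. Put $\ell(z)=-\nabla F(y)\cdot(z-y)$, and let $H\in\mathcal C$ represent $\ell\le0$.

We have $H(x)<0$. Otherwise $x$ would be a local maximizer of $H$, and so a stationary point that is not a minimizer. The function $F+g(y)H$ is stationary at $y$, whence

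$$F(x)>F(x)+g(y)H(x)\ge F(y).$$

Thus $F$ is quasiconvex, and Lemma 5.1 applies with $\mathcal Q=\mathcal C$. Sufficiency and uniqueness are proved as in Theorem 4.3. ∎

*Remark* 5.1. The substitution $x\mapsto(x,1)/G(x)$ of Charnes and Cooper [8] turns $\mathcal C_G$ into the class of differentiable convex functions on a convex set. Hence, for $N\ge3$, a class of functions that are invex with a common kernel and represent every linear constraint becomes convex after one projective change of variables.

## 6. SPECIAL CASES AND COUNTEREXAMPLES

Under a symmetry assumption the denominator disappears.

COROLLARY 6.1. *Let $Q$ be a differentiable $n$-set function with $Q(Z\setminus S)=Q(S)$ for all $S$. Then $Q$ satisfies the hypothesis of Theorem* 4.2 *if and only if it is convex.*

*Proof.* If $G(S)Q(S)$ is convex, so is $G(Z\setminus S)Q(S)$. For a nonzero affine $G\ge0$, the sum $G(S)+G(Z\setminus S)$ is a positive constant. Hence $Q$ is convex. The converse is immediate. ∎

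EXAMPLE 6.1 (Concave Denominators). Choose disjoint $Z_1,Z_2\subset Z$ of positive measure, and put $x_i(S)=2\mu(S\cap Z_i)/\mu(Z_i)-1$. The pair $(x_1,x_2)$ takes every value in $[-1,1]^2$. Let

$$Q=\frac{\sqrt{x_1^2+\varepsilon^2}}{G},\qquad G=2-x_2^2.$$

This is a ratio of a positive convex function to a positive concave function, and it is invariant under complementation.

For small $\varepsilon>0$ it is not convex. Indeed, its uniform limit $|x_1|/(2-x_2^2)$ has negative Hessian determinant wherever $x_1x_2\ne0$. By Corollary 6.1, some linear constraint has no representation sharing any kernel with $Q$. So programs with concave denominators do not all have $B$-vex formulations with a Slater point, even under one linear constraint. Compare the additional sign condition imposed on such programs in [5, Section 6].

On the other hand, $Q$ and all the functions $(\max\{\ell,0\})^2/G$ are $B$-vex with $B(R,S)=G(R)/G(S)$, by [5, Lemma 6.1]. These functions define the correct feasible sets but are never negative. Thus the Slater requirement in Definition 2.3 cannot be dropped from Theorems 4.2 and 4.3.

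EXAMPLE 6.2 (The Plane). Let $\Omega$ be the open unit disk. Parametrize a line $L$ by $x=pe+se^\perp$, where $e$ is a unit vector and $e^\perp$ is its counterclockwise rotation through a right angle. Put

$$G_L=1+ps/2\quad\text{on }L.$$

This is unchanged when $(e,p,s)$ is replaced by $(-e,-p,-s)$, so it is well defined.

Let $\mathcal C$ consist of the differentiable functions $F$ for which $G_LF$ is convex on every chord $L\cap\Omega$. They are all $B$-vex, with $B(x,y)=G_L(x)/G_L(y)$ for a line $L$ through $x$ and $y$. Hence $\mathcal C$ is a Wolfe class.

We first show that $\mathcal C$ represents every linear constraint. Write the constraint as $v(x)=x\cdot e_0-p_0\le0$, with $|e_0|=1$ and $|p_0|<1$. Let $L_0=\{v=0\}$, and put

$$G_0(x)=1+\tfrac12p_0\,x\cdot e_0^\perp,\qquad h=\frac{v}{G_0}+\frac{Kv^2}{2-|x|^2}.$$

On a line $L$, let $\rho=G_L/G_0$ and $m=G_L/(2-|x|^2)$. With primes denoting derivatives in $s$,

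$$(G_Lh)''=2v'\rho'+v\rho''+K\,(m''v^2+4m'vv'+2mv'^2). \tag{6.1}$$

The function $\rho$ is smooth in $(e,p,s)$ for $|p|,|s|\le1$, and it equals $1$ when $(e,p)=\pm(e_0,p_0)$. Choose the sign of $e$ so that $e\cdot e_0\ge0$. At points of the disk we then have

$$|e-e_0|\le\sqrt2\,|v'|,\qquad|p-p_0|\le|v|+|e-e_0|.$$

Hence $|2v'\rho'+v\rho''|\le C(v^2+v'^2)$ for a constant $C$.

The quadratic form multiplying $K$ in (6.1) has determinant $-2m^3(1/m)''$, and

$$(1/m)''=\frac{p^2(2-p^2)/2-2}{G_L^3}<0.$$

It is therefore uniformly positive definite for $p^2+s^2\le1$. Thus $h\in\mathcal C$ when $K\ge1$ is large enough.

Put $\delta=1/(3K)$. Then $h>0$ where $v>0$, and $h\le v/3$ where $-\delta\le v\le0$. Let $c=\delta/6$ and $\theta(t)=(\max\{t+c,0\})^2-c^2$. Define

$$H=\theta(h)\ \text{ where }v>-\delta,\qquad H=-c^2\ \text{ where }v<-\delta/2.$$

The two formulas agree on the overlap, and $H$ represents $v\le0$. Since $\theta$ is convex and nondecreasing, $G_L\theta(h)$ is convex on each chord. Convexity on a chord is a local property, so $H\in\mathcal C$.

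Finally, take $p_0=1/2$ and $Q(x)=H(x)+H(-x)$. The class $\mathcal C$ is invariant under rotations, so $Q\in\mathcal C$. Near $L_0$ we have $Q=H-c^2$. Thus $Q$ is constant on $L_0\cap\Omega$, while its gradient $2ce_0/G_0$ varies along this chord. This is impossible for a differentiable convex function.

Since $Q$ is even, convexity of $GQ$ for a positive affine $G$ would imply convexity of $2G(0)Q$. Hence $Q$ belongs to no $\mathcal C_G$, and Theorems 5.1 and 5.2 both fail for $N=2$.

## 7. CONCLUSION

We have shown that, for differentiable $n$-set functions and for point functions in dimension at least three, division by a positive affine function is the only way to obtain Wolfe duality for a class that represents every linear constraint with a Slater point. For a single $B$-vex $n$-set objective, one constraint at a time already forces the fractional form, with a denominator that may vanish at unconstrained minimizers. We do not know whether these zeros can always be avoided in Theorem 4.2, and we have not determined the least number of constraints needed in Theorem 5.1.
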